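# A Linear Programming Barrier for Concise Bidding with Monotone Landscapes, and an Algorithm That Crosses It

Claude

*Autonomous unpublished manuscript*

In concise bidding, an advertiser maximizes the value of a campaign under $r$ budget constraints while using at most $k$ distinct bids. For constant $r$, Asadpour, Bateni, Bhawalkar, and Mirrokni obtained a $0.35$-approximation from a linear program (LP), and exhibited an integrality gap of $1-1/e$ on landscapes that are not monotone. We ask how far their guarantee can be improved when values and costs are nondecreasing in the bid.

We show that $2\sqrt2-2\approx0.828$ is a barrier for linear relaxations in which the landscapes enter only through the objective and the budget constraints. For every $\epsilon>0$ there is a $\delta>0$ such that, for infinitely many numbers $N$ of candidate bids, no such relaxation with at most $2^{N^\delta}$ inequalities beats $2\sqrt2-2+\epsilon$. This is unconditional, and it holds with one budget and small keywords. We then cross the barrier with semidefinite programming. There is a small absolute constant $\beta>0$ such that, for every fixed $r$, monotone instances admit a randomized polynomial-time $(2\sqrt2-2+\beta)$-approximation. Finally, any constant factor above $16/17$ is NP-hard to achieve, even on monotone instances with one budget.

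*Key words:* Internet Advertising, Budget Constraints, Concise Bidding, Extended Formulations, Semidefinite Programming.

## 1. Introduction

A search advertising campaign may contain thousands of keywords, and few advertisers want to maintain a separate bid for each. Asadpour et al. (2019) proposed *concise* strategies as a remedy. The advertiser selects $k$ bids and gives each keyword one of them, or leaves it out, so as to maximize value within $r$ budgets. For constant $r$, they gave a polynomial-time approximation scheme (PTAS) when $k$ is constant, and a $0.35$-approximation when $k$ is arbitrary.

In this paper we study how much room is left above $0.35$, and which tools are needed to use it.

### 1.1. Motivations and Challenges

With arbitrary landscapes, the problem contains maximum coverage, so it is NP-hard to beat $1-1/e$ by a constant (Feige 1998). The integrality gap example of Asadpour et al. (2019) is also a coverage instance, in which the cost of a keyword rises and falls as the bid grows. In their motivating setting, however, a higher bid never lowers the value or the cost. Coverage does not disappear under this assumption, but it becomes more expensive to encode.

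EXAMPLE 1. Consider a keyword and two ranges of bids, $I$ below $I'$. The value rises by one unit at the start of each range, and the cost rises by one unit just after the end of each range. Both landscapes are monotone, and value minus cost is the indicator of $I\cup I'$. Thus the keyword asks to be covered by a bid in either range. A bid in $I'$, though, brings two units of value, and only one of them is at stake in the covering problem.

Two challenges follow. A lower bound has to be built from intervals whose order matters, and it has to keep both the budget and the limit of $k$ bids binding. An algorithm has to hit long intervals reliably, correlate its choices in distant intervals, and serve all budgets with a single set of bids.

### 1.2. Our Results and Techniques

All our results concern monotone landscapes. Throughout, we write
$$\alpha=2\sqrt2-2,\qquad \gamma=1-\alpha=3-2\sqrt2 .$$

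Our first result (Theorem 1) bounds the integrality gap by $\alpha+\epsilon$ for every linear relaxation of size at most $2^{N^\delta}$ whose constraints, other than the budget, do not depend on the landscapes. It covers the LP of Asadpour et al. (2019), including their additional constraints for small costs and profits. The proof hides many copies of a locally satisfiable system of equations in a random partition of the bids. For fixed $r$, large $k$, and small values, polynomial-size relaxations come arbitrarily close to $\alpha$, so the constant is exact (Proposition 1).

Our second result (Theorem 2) shows that $\alpha$ is nevertheless not the approximation threshold. For every fixed $r$ and arbitrary $k$, we give a randomized polynomial-time $(\alpha+\beta)$-approximation, where $\beta>0$ does not depend on $r$. Essentially one configuration is tight for LP rounding: two distant intervals, exactly one of which is hit. A semidefinite program represents the two intervals by opposite vectors, and a small Gaussian perturbation of the fractional solution exploits this. We do not compute $\beta$, and the algorithm is not meant to be practical.

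Our third result (Theorem 4) is that factors above $16/17$ are NP-hard, already for $r=1$.

## 2. Related Work

Concise bidding extends the uniform bidding of Feldman et al. (2007). The work closest to ours is that of Asadpour et al. (2019), and we know of no published improvement on their ratio. Their conjecture that their strengthened LP has gap exactly $1-1/e$ allows nonmonotone landscapes, and we do not address it. Bhore et al. (2026) beat $1-1/e$ for maximum coverage in several geometric set systems, in a model without assignment costs.

Size lower bounds for LPs go back to Yannakakis (1991). Chan et al. (2016) and Kothari et al. (2017) derive them for constraint satisfaction problems from Sherali–Adams gaps, by planting a hard instance on a small fraction of the variables. Such a planting would leave our limit of $k$ bids slack, so we use one that occupies all of them. It resembles the hidden matching problem of Gavinsky et al. (2007), and its analysis borrows the decomposition of rectangles from Göös et al. (2016) and Kothari et al. (2017). Our local distributions follow the method of Charikar et al. (2009), and our multiscale ordering is in the spirit of Charikar et al. (2007). Pelleriti and Pokutta (2026) recently proved exponential bounds for other problems, by a method that applies to linear and semidefinite formulations alike.

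On the algorithmic side, Feige and Langberg (2001) used semidefinite programming to beat the LP ratio for maximum $k$-vertex cover. We remove global correlation by conditioning, following Barak et al. (2011) and Raghavendra and Tan (2012). Small truncated Gaussian biases appear in Charikar and Wirth (2004) and Håstad (2008), and systematic sampling is due to Madow (1949).

## 3. Preliminaries

We write $[n]=\{1,\dots,n\}$, $t_+=\max(t,0)$, and $y(U)=\sum_{b\in U}y_b$. An *interval* is a set of consecutive bids. Notation introduced in Section 4 is independent of that in Section 5.

### 3.1. Formal problem definition

We use a finite set of candidate bids, as Asadpour et al. (2019) do after discretization.

PROBLEM 1. The input consists of keywords $\mathcal K$, bids $B=[N]$ numbered in increasing order, an integer $k$, values $p_{i,b}\ge0$, costs $c^q_{i,b}\ge0$, and budgets $L^q>0$ for $q\in[r]$. A *strategy* is a 0/1 vector $(x,y)$ with
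$$x_{i,b}\le y_b,\qquad \sum_b x_{i,b}\le1,\qquad y(B)\le k .$$
The goal is to maximize $\sum p_{i,b}x_{i,b}$ over strategies with $\sum c^q_{i,b}x_{i,b}\le L^q$ for all $q$. The optimum is denoted by $\mathsf{OPT}$.

Bids with $y_b=1$ are *open*. An instance is *monotone* if $p_{i,b}$ and all $c^q_{i,b}$ are nondecreasing in $b$.

DEFINITION 1. A *relaxation* for $(\mathcal K,B,k)$ is a polyhedron $\mathcal Q$ that contains all strategies and is chosen before the values, costs, and budgets. Its *size* is the least number of inequalities in a linear system that projects onto it; auxiliary variables and equations are free. For an instance, $\mathsf{LP}_{\mathcal Q}$ is the supremum of the objective over the points of $\mathcal Q$ that satisfy the budget constraints.

### 3.2. Approach

Three observations connect monotone landscapes to the problem of hitting intervals.

**Observation 1: Intervals Give Keywords.** Let $I_1,I_2,\dots$ be disjoint intervals listed from left to right. The *staircase keyword* of weight $w$ on these intervals has the monotone landscapes
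$$p_b=w\cdot\#\{j:\min I_j\le b\},\qquad c_b=w\cdot\#\{j:\max I_j<b\}.$$
A bid in $I_j$ has value $jw$ and cost $(j-1)w$. Outside the intervals, value equals cost. Hence, with staircase keywords and one budget $L$, every feasible strategy satisfies
$$\text{value}\le L+\text{total weight of the keywords with an open bid in one of their intervals}.\tag{1}$$

**Observation 2: Keywords Give Few Intervals.** Let $p$ and $c$ be nonnegative and nondecreasing on $B$, let $u=p-c$, and set $p_0=c_0=0$. For $\tau>0$, let $\nu_\tau(b)$ count the maximal intervals of $\{u>\tau\}$ that start at or before $b$. Such an interval starts at $b'$ exactly when $u_{b'-1}\le\tau<u_{b'}$. Therefore
$$\int_0^\infty\nu_\tau(b)\,d\tau\le\sum_{b'\le b}(u_{b'}-u_{b'-1})_+\le\sum_{b'\le b}(p_{b'}-p_{b'-1})=p_b.\tag{2}$$

**Observation 3: One Configuration Is Extremal.** For $a\in[0,1]^5$ define
$$H(a)=1-\prod_j(1-a_j),\qquad G(a)=\sum_j(1-\gamma j)a_j,\qquad a^*=(2-\sqrt2,\ \sqrt2-1,\ 0,0,0).$$
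Note that $1/6<\gamma<1/5$. The function $H$ is nondecreasing and concave along rays, so $H(ta)\ge tH(a)$ for $t\in[0,1]$.

LEMMA 1. *If $\sum_ja_j\le1$, then $H(a)\ge G(a)$, with equality only for $a=0$ and $a=a^*$.*

*Proof.* Since $H(ta)\ge tH(a)$, strictly so for $a=a^*$ and $0<t<1$, it suffices to treat $\sum_j a_j=1$. Let $t=a_3+a_4+a_5$ and $x=(1-a_1)/(1+t)$. Then $1-a_2=(1+t)(1-x)$. Also $\prod_{j\ge3}(1-a_j)\le1/(1+t)$, strictly if $t>0$. Using the identity $\gamma(1+x)-x(1-x)=(x-\sqrt2+1)^2$, we get
$$\prod_j(1-a_j)\le(1+t)x(1-x)\le\gamma(1+t)(1+x)=\gamma(a_1+2a_2+3t)\le\gamma\sum_j ja_j .$$
This is the claimed inequality. Equality forces $x=\sqrt2-1$ and then $t=0$. □

## 4. Upper Bound for the Integrality Gap of Every Small Relaxation

THEOREM 1. *For every $\epsilon>0$ there are $\delta>0$ and triples $(\mathcal K,B,k)$, with $N$ and $k$ arbitrarily large and $|\mathcal K|\le N^4$, such that the following holds. Every relaxation $\mathcal Q$ of size at most $2^{N^\delta}$ has a monotone instance with one budget $L$ on which*
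$$\mathsf{OPT}\le(\alpha+\epsilon)\,\mathsf{LP}_{\mathcal Q}.$$
*In this instance all values are at most $\epsilon\,\mathsf{OPT}$ and all costs are at most $\epsilon L$. The bound remains valid if the constraints $\sum_ic_{i,b}x_{i,b}\le\epsilon Ly_b$, for $b\in B$, are added to the LP.*

The last two sentences account for constraints (7)–(9) of Asadpour et al. (2019).

### 4.1. The Instances

Fix a small $\eta>0$ and let $\Lambda=\lceil1/\eta\rceil$. Fix a rational $\theta\in[1/3,1/2]$ within $\eta$ of $\sqrt2-1$, and a positive integer $m$ with $\theta m$ integral. The function
$$\psi(\rho)=(1-(1-\theta)\rho)_+\,(1-\theta\rho)_+$$
is convex, nonincreasing, and 1-Lipschitz on $[0,\infty)$, and $\psi(1)=\theta(1-\theta)$.

**Blocks and tests.** A *block* consists of $(\Lambda+1)m$ consecutive bids, numbered from $0$. Giving it the *label* $t\in\mathbb Z_m$ means opening its $\Lambda+1$ bids that are congruent to $t$.

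The *test with shift* $\sigma\in\mathbb Z_m$ acts on an ordered pair of blocks. It draws $a,a'\in\{0,\dots,\Lambda m-1\}$ uniformly, subject to $a'\equiv a+(1-\theta)m+\sigma\pmod m$. It outputs $I=[a,a+(1-\theta)m)$ in the first block and $I'=[a',a'+\theta m)$ in the second. The test *passes* if $I\cup I'$ contains an open bid.

If the two blocks have labels $t$ and $t'$, then $I'$ is hit with probability exactly $\theta$. The probability of passing depends only on $t'-t-\sigma$. It equals $1$ when $t'-t=\sigma$, because $I'$ is then hit exactly when $I$ is missed.

The next lemma supplies equations that look satisfiable locally and behave randomly globally. Its proof is in Appendix B.

LEMMA 2. *There is $\delta_0\in(0,1)$ such that, for every large power of two $n$, there is a nonempty list $E$ of triples $(u,v,\sigma)$, with $u<v$ in $[n]$ and $\sigma\in\mathbb Z_m$, that has the following properties.*

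*(a) Give each $v\in[n]$ a block, an arbitrary set $S_v$ of open bids in it, and an arbitrary $s_v\in\mathbb Z_m$. For a uniform $(u,v,\sigma)\in E$, the test with shift $\sigma+s_v-s_u$ on blocks $u,v$ fails with probability at least $\psi\big(\sum_v|S_v|/(\Lambda n)\big)-5\eta$.*

*(b) There are distributions on $z\in\mathbb Z_m^T$, for all $T\subseteq[n]$ with $|T|\le n^{\delta_0}$, that are consistent under marginalization and satisfy $\Pr[z_v-z_u=\sigma]\ge1-\eta$ for every $(u,v,\sigma)\in E$.*

**Bids and keywords.** Let $K=n^6$. The set $B$ consists of $K^2$ blocks for each $v\in[n]$, arranged in increasing order of $v$. We write $v(\ell)$ for the variable of block $\ell$. Let $k=nK^2(\Lambda+1)$, so that $N=km$. The keywords are all pairs $(I,I')$ of nonempty intervals with $\max I<\min I'$.

**Landscapes.** A *row* $(g,s)$ gives each block $\ell$ a *group* $g_\ell\in[K]$ and an offset $s_\ell\in\mathbb Z_m$. The *cloud* $(v,j)$ consists of the blocks with variable $v$ and group $j$. A row is *balanced* if every cloud has at least $(1-\eta)K$ blocks. By the Chernoff bound, at least half of the rows are balanced when $n$ is large.

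A balanced row defines the following experiment. Draw $j\in[K]$ and $(u,v,\sigma)\in E$ uniformly. Draw uniform blocks $\ell$ and $\ell'$ from the clouds $(u,j)$ and $(v,j)$, and run the test with shift $\sigma+s_{\ell'}-s_\ell$ on them. In the instance of this row, $(I,I')$ is a staircase keyword whose weight is the probability that the experiment outputs $(I,I')$. The budget is $L=\theta$.

CLAIM 1. *Every balanced row has $\mathsf{OPT}\le1+\theta^2+8\eta$.*

*Proof.* Fix at most $k$ open bids. Draw $j$, draw one block from each cloud $(v,j)$, and apply Lemma 2(a) to these $n$ blocks. The argument of $\psi$ has expectation at most
$$\frac{k}{K\cdot(1-\eta)K\cdot\Lambda n}\le\frac{1+\eta}{1-\eta}\le1+3\eta .$$
By Jensen's inequality, the experiment's test fails with probability at least $\theta(1-\theta)-8\eta$. Now (1) bounds the value by $\theta+1-\theta(1-\theta)+8\eta$. □

### 4.2. The Size of the Relaxation

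A *column* $t$ gives each block a label $t_\ell$, and thereby opens exactly $k$ bids. It defines a strategy that does not depend on the row. Keyword $(I,I')$ takes the lowest open bid of $I'$ if there is one, otherwise the lowest open bid of $I$ if there is one, and otherwise no bid. On every balanced row, this strategy has
$$\text{cost}=\theta,\qquad\text{value}=\theta+\Pr[\text{the experiment's test passes}].\tag{3}$$

Let $d=\lfloor n^{\delta_0}/2\rfloor$. We define a linear functional $\tilde{\mathbf E}$ on functions of $z\in\mathbb Z_m^n$ by its values on characters. A character that involves at most $2d$ variables gets its expectation under Lemma 2(b), and every other character gets $0$. For a matrix $F$ indexed by rows and columns, set
$$\Phi(F)=\tilde{\mathbf E}_z\,\mathbf E_{g,s,o}\,F\big((g,s),t\big),\qquad t_\ell=s_\ell+z_{v(\ell)}+o_{g_\ell},$$
where the row $(g,s)$ and the vector $o\in\mathbb Z_m^K$ are uniform and independent. The offsets $o$ cancel in every test, since a test stays within one group. Their role is to hide $z$ from rectangles, as the next lemma shows. Its proof is in Appendix B.

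LEMMA 3. *For large $n$, every set $\mathcal R$ of rows and every set $\mathcal C$ of columns satisfy $\Phi(\mathbf 1_{\mathcal R\times\mathcal C})\ge-3\cdot2^{-d/2}$.*

*Proof of Theorem 1.* Let $\mathcal Q'$ be the intersection of $\mathcal Q$ with the constraints $0\le x_{i,b}\le y_b$ and with the affine hull of the column strategies. Its size $R$ exceeds that of $\mathcal Q$ by at most $2N^5$.

By (3), every point of $\mathcal Q'$ satisfies the budget of every balanced row. The added constraints hold on $\mathcal Q'$ as well. Indeed, on the affine hull, keyword $i=(I,I')$ has $x_{i,b}=0$ outside $I\cup I'$, and its cost is zero on $I$. The keywords whose $I'$ lies in a given block have total weight at most $2/K^2$. Hence $\sum_ic_{i,b}x_{i,b}\le2y_b/K^2$. The same weight bound, with $\mathsf{OPT}\ge\theta=L$, shows that all values and costs are small.

Suppose that, for every balanced row, the objective is at most $T=1+\theta-2\eta$ on $\mathcal Q'$. Let $F$ be $T$ minus the value of the column strategy on balanced rows, and $0$ on other rows. By Farkas' lemma, $T$ minus the objective is a nonnegative combination of $1$ and the $R$ slacks of the system defining $\mathcal Q'$. Fixing a lift of each column, we see that $F$ is a sum of $R+1$ nonnegative matrices of rank at most one. Since $F\le1$, each of them is a product of two $[0,1]$-valued factors, and hence an average of indicators of rectangles. Lemma 3 gives
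$$\Phi(F)\ge-3(R+1)2^{-d/2}.$$

On the other hand, fix a balanced row and $o$. In the definition of $\Phi$, the passing probability of a test for $(u,v,\sigma)$ depends only on $z_v-z_u-\sigma$, and it is $1$ when this difference vanishes. By (3) and Lemma 2(b), the value has pseudo-expectation at least $\theta+1-\eta$. Thus $\Phi(F)\le-\eta/2$, and so $R+1\ge\eta2^{d/2}/6$.

As $N=O(n^{13})$, this contradicts the size bound for a small enough $\delta$ and large $n$. Some balanced row therefore has LP value above $T$. By Claim 1, its gap is at most $(1+\theta^2+8\eta)/(1+\theta-2\eta)$, which tends to $\alpha$ as $\eta\to0$. □

## 5. The Approximation Algorithm

THEOREM 2. *There is an absolute constant $\beta>0$ with the following property. For every fixed $r$, a randomized polynomial-time algorithm returns, on every monotone instance, a feasible strategy whose value is at least $(\alpha+\beta)\mathsf{OPT}$ with probability at least $1/2$.*

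We derive this from a result on hitting intervals. A *chain* $e$ is a list of at most five disjoint intervals $I_1,I_2,\dots$, ordered from left to right. For $S\subseteq B$, let $\mathrm{hit}_e(S)$ indicate that $S$ meets one of them. Let $\mathrm{score}_e(S)=1-\gamma j$ if $I_j$ is the first one that $S$ meets, and $0$ if there is none. For a *family* of chains with weights $w_e\ge0$, the weighted sums are denoted by $\mathrm{Hit}(S)$ and $\mathrm{Score}(S)$.

THEOREM 3. *There is an absolute constant $\beta_0\in(0,0.1)$ such that, for all fixed $\Gamma$ and $\epsilon>0$, there are $k_0$ and a randomized polynomial-time algorithm with the following guarantee. Suppose that $k\ge k_0$, that at most $\Gamma$ families are given, and that some set $S^*$ of at most $k$ bids has $1\le\mathrm{Score}(S^*)\le2$ in every family. With probability at least $1/2$, the algorithm returns $S$ with $|S|\le(1+\epsilon)k$ and $\mathrm{Hit}(S)\ge1+\beta_0$ in every family.*

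### 5.1. From Budgets to Chains

*Proof of Theorem 2, assuming Theorem 3.* Let $\beta_1=\beta_0/3$, $\beta=\beta_1/72$, and $\epsilon=\beta/5$. Asadpour et al. (2019, Theorem 1) give a PTAS for constant $k$ and $r$, so we may assume that $k$ exceeds any given constant. Each guess below has polynomially many possibilities. We try them all and keep the best feasible outcome.

Scale all budgets to $1$. Let $V(S)$ be the best value of a fractional assignment of keywords to bids in $S$ that respects the budgets. For $\lambda\in\mathbb R^r_{\ge0}$, put $u_{i,b}=p_{i,b}-\sum_q\lambda_qc^q_{i,b}$. LP duality gives
$$V(S)=\min_{\lambda\ge0}\big(\|\lambda\|_1+f_\lambda(S)\big),\qquad f_\lambda(S)=\sum_i\max_{b\in S}\,(u_{i,b})_+ .\tag{4}$$
Guess $T\in[\mathsf{OPT},2\mathsf{OPT}]$. Consider the grid of vectors $\lambda\in[0,2T]^r$ whose coordinates are multiples of $\epsilon T/r$. It has constant size $\Gamma$. If the minimizer in (4) has a coordinate above $T$, then $V(S)\ge T$. Otherwise, rounding it up to the grid raises the minimized expression by at most $\epsilon T$.

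For each grid point we form a family. For each keyword $i$ and level $\tau>0$, take the first five maximal intervals of $\{b:u_{i,b}>\tau\}$, or all of them if there are fewer, with weight $d\tau$. Only polynomially many distinct chains arise, and $f_\lambda\ge\mathrm{Hit}$.

Let $S^*$ be the set of open bids in an optimal strategy, and let $\gamma'=\gamma-2\beta>1/6$. For $j\le5$ we have $1-\gamma'j\le(1+\beta_1)(1-\gamma j)$, because $5/36<1-5\gamma$. For $j\ge6$ we have $1-\gamma'j<0$. So if the optimum bids $b$ on keyword $i$, then for $0<\tau<u_{i,b}$ the chain of $(i,\tau)$ satisfies
$$(1+\beta_1)\,\mathrm{score}(S^*)\ge1-\gamma'\nu_\tau(b).$$
By (2), the integral of the right-hand side is at least $u_{i,b}-\gamma'p_{i,b}$. Summing over keywords,
$$(1+\beta_1)\,\mathrm{Score}(S^*)\ge(\alpha+2\beta)\mathsf{OPT}-\|\lambda\|_1.\tag{5}$$

Guess which families have $\mathrm{Score}(S^*)=0$, and discard them. Guess scaling factors that put the other scores in $[1,1+\beta_1]$, and apply Theorem 3. Since $(1+\beta_1)^2\le1+\beta_0$, the output satisfies $f_\lambda(S)\ge(1+\beta_1)\mathrm{Score}(S^*)$ at every grid point, in the original scale. By (4) and (5), $V(S)\ge(\alpha+2\beta-2\epsilon)\mathsf{OPT}$.

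An optimal vertex of the assignment LP has at most $r$ fractionally assigned keywords. Drop them, and keep the $k$ bids that bring the most value. We obtain a feasible strategy of value at least
$$(\alpha+2\beta-3\epsilon)\mathsf{OPT}-r\max_{i,b} p_{i,b}.$$

To remove the last term, first guess the $\lceil r/\epsilon\rceil$ most valuable keyword–bid pairs of the optimum. (If it has fewer pairs, this finds it.) Delete these keywords and subtract their costs from the budgets. Cap all other values at the least guessed value, which is at most $\epsilon\,\mathsf{OPT}/r$. If a budget becomes zero, replace it by $1$ and replace its positive costs by $2$. The residual instance is monotone, and the rest of the optimum is feasible for it with unchanged value. Solve it as above, restore the guessed pairs, and again keep the best $k$ bids. For large $k$, the result is at least $(\alpha+2\beta-5\epsilon)\mathsf{OPT}=(\alpha+\beta)\mathsf{OPT}$. □

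### 5.2. Semidefinite Programming Relaxation

We now prove Theorem 3. For $U\subseteq B$, let $Z_U(S)$ indicate that $S\cap U=\emptyset$, and let $X_U=1-Z_U$. The functions $Z_U$ are linearly independent, and $Z_UZ_{U'}=Z_{U\cup U'}$. A function has *degree* at most $d$ if it is a linear combination of functions $Z_U$ in which each $U$ is a union of at most $d$ intervals. For instance, $|S|$ has degree $1$ and $\mathrm{Score}$ has degree at most $5$.

A *solution of level $d$* is a linear functional $\tilde{\mathbf E}$ on functions of degree at most $2d+5$ such that $\tilde{\mathbf E}1=1$ and
$$\tilde{\mathbf E}[f^2\varphi]\ge0\quad\text{for all $f$ of degree at most $d$ and all }\varphi\in\{1,\ k-|S|,\ \mathrm{Score}-1,\ 2-\mathrm{Score}\},$$
where $\mathrm{Score}$ ranges over the families. For constant $d$ this is a semidefinite program of polynomial size with bounded variables, and evaluation at $S^*$ is feasible. As is customary, we suppress the arbitrarily small errors of numerical computation.

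An *event* is a 0/1-valued function. It equals its own square, so events of degree at most $d$ have nonnegative pseudo-probability. It follows that any $t$ events of degree at most $d/t$ have a genuine joint distribution. Conditioning on a value of $X_I$, for an interval $I$, gives a solution of level $d-1$. The covariance matrix of the $X_I$ is positive semidefinite, so there are vectors $v_I$ with $\langle v_I,v_J\rangle=\widetilde{\mathrm{Cov}}(X_I,X_J)$.

Let $y_b=\tilde{\mathbf E}X_{\{b\}}$, so that $y(B)\le k$. The function $|S\cap I|-X_I=\sum_{b\in I}X_{\{b\}}X_{I\cap[b-1]}$ is a sum of events of degree at most two. Hence
$$\|v_I\|^2\le\tilde{\mathbf E}X_I\le y(I).$$
For a chain $e$, let $a_j$ be the pseudo-probability that $I_j$ is the first interval met. We pad all vectors with zeros to length five. Then $\tilde{\mathbf E}\,\mathrm{score}_e=G(a)$. We write $v_e=v_{I_1}$.

### 5.3. Rounding the Relaxation

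The rounding has four stages and uses two groups of constants. The first group is absolute. Let $h$ be small enough for Claim 2 below, with $1/h$ an integer. Set $m=2/h+3$ and $\sigma=h/(2m)$, take $s=s(\sigma)$ from Lemma 4 below, and set
$$\rho=s/3,\qquad\kappa=\rho\sqrt h/(2m),\qquad\beta_2=\kappa^2/180,\qquad\beta_0=\beta_2/2 .$$
The second group depends on $\Gamma$ and $\epsilon$. Take $\eta\le\min(\epsilon/4,\beta_2/10)$ with $1/\eta$ an integer, and set
$$M=\frac2{\eta^2},\qquad\delta=\frac{\eta^2}{12\Gamma M},\qquad\zeta=\frac{\eta^2}{180m(\Gamma+1)},\qquad\vartheta=\frac{\eta^2\zeta}{3\Gamma(1+30\Gamma m)} .$$
We start from a solution of level $\lceil3\Gamma/\vartheta\rceil+10(M+m)$. Sums over $e$ range over all families unless stated otherwise.

**Stage i: conditioning.** Every solution has $\sum_ew_e\tilde{\mathbf E}X_{I_1}\le2\Gamma/\alpha\le3\Gamma$. So the potential $\sum_ew_e(\tilde{\mathbf E}X_{I_1})^2$ lies in $[0,3\Gamma]$. Conditioning on $X_I$ raises it, on average over the two outcomes, by $\sum_ew_e\langle v_e,v_I\rangle^2/\|v_I\|^2$. While this exceeds $\vartheta$ for some interval $I$ with $v_I\ne0$, we condition on the better outcome.

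The process stops within $3\Gamma/\vartheta$ steps, and all later notation refers to the final solution. The matrix $A=\sum_ew_ev_ev_e^\top$ then satisfies
$$\|A\|_F^2=\sum_{e'}w_{e'}\sum_ew_e\langle v_e,v_{e'}\rangle^2\le\vartheta\sum_{e'}w_{e'}\|v_{e'}\|^2\le3\Gamma\vartheta.\tag{6}$$

**Stage ii: classifying the chains.** Cut $B$ greedily into intervals, called *windows*, of $y$-mass between $1/\eta$ and $2/\eta$; the last one may be lighter. Let $S_0$ consist of the last bid of each window, so that $|S_0|\le\eta k+1$. A chain is *safe* if $S_0$ hits it.

In an unsafe chain, each interval lies within one window. List the windows that contain its intervals from left to right. Let $U_l$ be the union of its intervals in the $l$-th of these windows, and let $K_l$ be the first of those intervals. For a nonnegative vector $y'$, define
$$z_l(y')=\tfrac16\min\{1,y'(K_l)\}+\tfrac56\,\tilde{\mathbf E}X_{U_l},\qquad H_e(y')=H(z(y')).$$
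For a safe chain, let $H_e=1$.

An unsafe chain is *critical* if $I_1$ and $I_2$ exist and lie in different windows, and each of the vectors $a$, $z(y)$, and $(y(K_l))_l$ is within $\sigma$ of $a^*$ in every coordinate. The following stability version of Lemma 1 is proved in Appendix B.

LEMMA 4. *Every unsafe chain has $H_e(y)\ge G(a)$. For each $\sigma\in(0,0.1]$ there is $s\in(0,1]$, depending only on $\sigma$, such that every unsafe chain that is not critical has $H_e(y)\ge(1+s)G(a)$.*

A critical chain has $G(a)\ge1/3$. Hence the critical chains of each family have total weight at most $6$.

**Stage iii: perturbing $y$.** Starting from single bids, merge adjacent intervals as long as some adjacent pair has total mass at most $h$. We call the resulting intervals *cells*. Each cell is a single bid or has mass at most $h$, and adjacent cells have total mass above $h$. So there are at most $3k/h$ cells, and an interval of mass at most $1$ meets at most $m$ of them. Define
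$$W=\frac1k\sum_Cv_Cv_C^\top+\sum_{e\text{ critical}}w_e\sum_{C\text{ meeting some }K_l\text{ of }e}v_Cv_C^\top ,$$
where $C$ ranges over cells. Its trace is at most $1+30\Gamma m$.

Let $\Pi$ be the orthogonal projection onto the span of the eigenvectors of $W$ with eigenvalue at most $\zeta$. The complementary projection $\Pi^\perp$ has rank at most $(1+30\Gamma m)/\zeta$. By (6) and the Cauchy–Schwarz inequality,
$$\sum_ew_e\|\Pi^\perp v_e\|^2=\mathrm{tr}(\Pi^\perp A)\le\eta.\tag{7}$$

Draw a standard Gaussian vector $g$. Let $\Delta_C$ be the number $\kappa\langle g,\Pi v_C\rangle$ truncated to $[-\rho y(C),\rho y(C)]$. For $b\in C$, set $y'_b=y_b(1+\Delta_C/y(C))$, with $y'_b=0$ if $y(C)=0$. Then $\mathbf Ey'=y$ and $(1-\rho)y\le y'\le(1+\rho)y$.

A safe chain has $H_e=1\ge G(a)/\alpha$. An unsafe noncritical chain has $H_e(y')\ge(1-\rho)(1+s)G(a)\ge(1+\rho)G(a)$. Thus, for every $g$,
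$$H_e(y')\ge(1+\beta_2)G(a)\quad\text{if $e$ is not critical}.\tag{8}$$
Critical chains gain on average.

CLAIM 2. *If $h$ is a sufficiently small absolute constant, every critical chain satisfies*
$$\mathbf E\,H_e(y')\ge(1+\beta_2)G(a)-\|\Pi^\perp v_e\|^2 .$$

*Proof.* Norms of random variables are $L^2$ norms, and all implied constants are absolute. Let $D_l=y'(K_l)-y(K_l)$. We first show that
$$\|D_l-\kappa\langle g,\Pi v_{K_l}\rangle\|\le6\kappa\sqrt h.\tag{9}$$
There are three sources of error.

- *Additivity.* The function $\sum_CX_{C\cap K_l}-X_{K_l}$ takes values in $[0,m]$. By criticality, its pseudo-expectation is at most $y(K_l)-\tilde{\mathbf E}X_{K_l}\le2\sigma$. Its second moment is therefore at most $2m\sigma=h$, and so $\|\sum_Cv_{C\cap K_l}-v_{K_l}\|\le\sqrt h$.
- *Boundary cells.* At most two cells meet $K_l$ without lying inside it, and each has mass at most $h$. Each contributes norm at most $\kappa\sqrt h$ to $D_l$, and has $\|v_{C\cap K_l}\|\le\sqrt h$.
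- *Truncation.* Truncating a number $\xi$ to $[-\tau,\tau]$ changes it by at most $\xi^2/\tau$. As $\|v_C\|^2\le y(C)$, the error in one cell has norm at most $\sqrt3\kappa^2/\rho$. Over $m$ cells, the total is at most $\kappa\sqrt h$.

These contribute at most $\kappa\sqrt h$, $4\kappa\sqrt h$, and $\kappa\sqrt h$, which proves (9).

For $l\ge3$ we have $\|v_{K_l}\|^2\le\sigma\le h$. Moreover, $K_1=I_1$, $K_2=I_2$, and
$$\|v_{I_1}+v_{I_2}\|^2\le\tilde{\mathbf E}(1-X_{I_1}-X_{I_2})^2=(1-a_1-a_2)+(\tilde{\mathbf E}X_{I_2}-a_2)\le4\sigma\le h .$$
Let $\xi=\kappa\langle g,\Pi v_e\rangle$. Up to errors of norm $O(\kappa\sqrt h)$, we thus have $D_1=\xi$, $D_2=-\xi$, and $D_l=0$ for $l\ge3$.

Since $\rho\le1/3$ and $\sigma\le0.1$, all $y'(K_l)$ are below $1$. Hence $z(y')=z(y)+D/6$ and $|D_l|\le1$. Expand the multilinear polynomial $H$ around $z(y)$. The linear terms have mean zero. Every term of degree at least two, other than the $D_1D_2$ term, contains some $D_l$ with $l\ge3$, and so has mean $O(\kappa^2\sqrt h)$. The $D_1D_2$ term is $-\frac1{36}D_1D_2\prod_{l\ge3}(1-z_l(y))$. Therefore
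$$\mathbf E\,H_e(y')\ge H_e(y)+\frac{\kappa^2}{36}\Big(\|v_e\|^2-\|\Pi^\perp v_e\|^2-O(\sqrt h)\Big).$$
Finally, $\|v_e\|^2=a_1(1-a_1)\ge0.24-\sigma$, so $\|v_e\|^2-O(\sqrt h)\ge1/5$ for small $h$. The claim follows from $H_e(y)\ge G(a)$ and $G(a)\le1$. □

CLAIM 3. *With probability at least $5/6$, we have $y'(B)\le(1+\eta)k$, and every family has $\sum_ew_eH_e(y')\ge1+\beta_2-2\eta$.*

*Proof.* Fix a family, and let $F(g)$ be the sum of $w_eH_e(y')$ over its critical chains. Each $H_e(y')$ depends on at most $5m$ of the numbers $\Delta_C$, with partial derivatives in $[0,1]$. So, almost everywhere, $\nabla F=\sum_{e,C}w_e\,t_{e,C}\,\Pi v_C$ with $|t_{e,C}|\le1$, where the pairs $(e,C)$ are among those in the definition of $W$. For a unit vector $u$, the Cauchy–Schwarz inequality gives
$$\langle u,\nabla F\rangle^2\le30m\cdot u^\top\Pi W\Pi u\le30m\zeta .$$
Likewise, the squared gradient of $y'(B)/k$ is at most $3\zeta/h\le30m\zeta$.

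The Gaussian Poincaré inequality states that $\mathbf{Var}\,F\le\mathbf E\|\nabla F\|^2$ for Lipschitz $F$ (see Boucheron et al. 2013). By Chebyshev's inequality, all of these at most $\Gamma+1$ quantities are within $\eta$ of their means with probability at least $5/6$. Combine this with (7), (8), Claim 2, and $\sum_ew_eG(a)=\tilde{\mathbf E}\,\mathrm{Score}\ge1$. □

**Stage iv: sampling the bids.** Fix $g$ as in Claim 3. We first build a set $S_1$ greedily. While some family has $\mathrm{Hit}(S_1)<2$ and some bid would raise this number by more than $\delta$, we add that bid. The size of $S_1$ is bounded by a constant.

For a window $J$, the *head* of a set $S$ consists of the lowest $\min(M,|S\cap J|)$ bids of $S\cap J$. The events that specify the head have degree at most $2M+1$ and sum to $1$. So $\tilde{\mathbf E}$ defines a genuine distribution on heads. Under it, the head has size $M$ with probability at most $y(J)/M\le\eta$. For $b\in J$, let $y^\circ_b$ be the pseudo-probability that $b$ is in $S$ but not in the head.

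The output is the union of $S_0$, $S_1$, and the following independent *pieces*.

1. One piece for each window $J$. With probability $5/6$, it is a random head. With probability $1/6$, it is a systematic sample: lay segments of lengths $y'_b$, for $b\in J$, end to end in order, and take the bids whose segments meet a uniformly shifted copy of $\mathbb Z$.
2. One piece for each bid $b$. It equals $\{b\}$ with probability $\frac56y^\circ_b$, and is empty otherwise.

Each piece has at most $M$ bids. The expected total size of the pieces is at most $\frac16y'(B)+\frac56y(B)\le(1+\eta)k$.

CLAIM 4. *Each chain $e$ is hit with probability at least $(1-\eta)H_e(y')$.*

*Proof.* Safe chains are always hit. For an unsafe chain, write $\tilde{\mathbf E}X_{U_l}=q+q'$, where $q$ is the probability that the head meets $U_l$. The event measured by $q'$ implies that the head has size $M$, so $q'\le\eta$. Splitting this event according to the lowest bid of $S\cap U_l$ also gives $q'\le y^\circ(U_l)$.

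A systematic sample meets $K_l$ with probability $\min\{1,y'(K_l)\}$. Put $P=\frac16\min\{1,y'(K_l)\}+\frac56q$ and $P'=\frac56q'$. The pieces inside this window meet $U_l$ with probability at least
$$1-(1-P)e^{-P'}\ge(1-P')(P+P')\ge(1-\eta)z_l(y').$$
Different windows are independent, and $H((1-\eta)z)\ge(1-\eta)H(z)$. □

**Combining the analysis of Stages i to iv.** Fix a family with $\mathrm{Hit}(S_1)<2$, since the others need no argument. Let $Y$ be its value of $\mathrm{Hit}$ on the output, and let $Y_j$ be the value when piece $j$ is omitted.

The choice of $S_1$ gives $0\le Y-Y_j\le M\delta$. Also $\sum_j(Y-Y_j)\le Y$, because each chain is counted for at most one $j$. The Efron–Stein inequality (see Boucheron et al. 2013) yields
$$\mathbf{Var}\,Y\le\sum_j\mathbf E(Y-Y_j)^2\le M\delta\,\mathbf EY .$$
By Claims 3 and 4, $\mathbf EY\ge(1-\eta)(1+\beta_2-2\eta)\ge1/2$. Hence $\Pr[Y<(1-\eta)\mathbf EY]\le2M\delta/\eta^2=1/(6\Gamma)$. With probability at least $5/6$, every family therefore has
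$$\mathrm{Hit}\ge(1-\eta)^2(1+\beta_2-2\eta)\ge1+\beta_0 .$$

The total size of the pieces has variance at most $2Mk$. For large $k$, it is at most $(1+2\eta)k$ with probability at least $5/6$. The output then has at most $(1+4\eta)k\le(1+\epsilon)k$ bids. The three failure probabilities sum to at most $1/2$, which proves Theorem 3. □

### 5.4. A Note on the Constant in Theorem 1

Without the conditioning and the perturbation, the argument needs only linear constraints.

PROPOSITION 1. *For fixed $r$ and $\epsilon>0$ and all sufficiently large $k$, there is a relaxation $\mathcal Q$ of polynomial size such that every monotone instance has $\mathsf{OPT}\ge(\alpha-\epsilon)\mathsf{LP}_{\mathcal Q}-r\max_{i,b} p_{i,b}$.*

*Proof.* The auxiliary variables describe a linear functional $\tilde{\mathbf E}$ with $\tilde{\mathbf E}1=1$ that is nonnegative on each product of at most $10M$ factors $X_I$ or $Z_I$, with $I$ an interval. We require $x\ge0$, $y_b=\tilde{\mathbf E}X_{\{b\}}$, $y(B)\le k$, and $\sum_{b\in U}x_{i,b}\le\tilde{\mathbf E}X_U$ whenever $U$ is a union of at most five intervals.

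Take an optimal point, of value $T$, and form the grid and the families of Section 5.1. Summation by parts shows that a chain of keyword $i$ has $G(a)\ge\sum_j(1-\gamma j)\sum_{b\in I_j}x_{i,b}$. Integrating with (2), as for (5), gives $\tilde{\mathbf E}\,\mathrm{Score}\ge\alpha T-\|\lambda\|_1$.

Discard the families with $\tilde{\mathbf E}\,\mathrm{Score}=0$, scale the others to $\tilde{\mathbf E}\,\mathrm{Score}=1$, and run Stages ii and iv with $y'=y$. Every event used in those stages is a disjoint union of the products above. By the first part of Lemma 4, Claim 4, and the two variance bounds, some outcome has $|S|\le(1+4\eta)k$ and $\mathrm{Hit}(S)\ge(1-\eta)^2\,\tilde{\mathbf E}\,\mathrm{Score}$ in all families. Then (4) gives $V(S)\ge(\alpha-O(\epsilon))T$. Round a vertex as in Section 5.1, and rescale $\epsilon$. □

## 6. Conclusion and Future Directions

For monotone landscapes and a fixed number of budgets, the best randomized polynomial-time ratio for concise bidding is strictly above $2\sqrt2-2$. It is at most $16/17$ unless $\mathsf{NP}\subseteq\mathsf{BPP}$. Small relaxations in the sense of Definition 1 cannot certify any ratio in this range.

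The exact threshold remains open. A first step would be an explicit and sizable $\beta$, which probably requires a rounding that does more than perturb the marginals. It would also be useful to know the gap of the original LP of Asadpour et al. (2019) on monotone instances with small keywords, since that LP is small enough to solve in practice.

## Appendix A: Reduction From Linear Equations

THEOREM 4. *For every $\epsilon>0$, it is NP-hard to approximate monotone instances with one budget within a factor of $16/17+\epsilon$.*

*Proof.* Consider systems of equations modulo 2, each with three distinct variables. For every $\eta>0$, it is NP-hard to distinguish systems in which a $1-\eta$ fraction can be satisfied from those in which at most a $1/2+\eta$ fraction can (Håstad 2001).

Replace each variable by as many copies as it has occurrences. Spread the weight of each equation uniformly over all choices of copies, with total weight $1$. The optimum does not change, as one sees by decoding each variable from a random copy. Each of the $n$ new variables now occurs in equations of total weight $3/n$.

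The bids are the $2n$ literals, with opposite literals adjacent. Let $k=n$ and $L=3/4$. An equation of weight $w$ is equivalent to four clauses, one for each violating assignment. Each clause becomes a staircase keyword of weight $w/4$ on its three literals, taken as singleton intervals. Each variable becomes a staircase keyword of weight $3/(8n)$ on the single interval formed by its two literals.

*Completeness.* Open the true literals of a good assignment. In a satisfied equation, one clause has three true literals. The other three clauses have only their first, second, and third literal true, respectively. Bidding the lowest true literal in each clause costs $3w/4$ and yields $7w/4$. The variable keywords add $3/8$ at no cost. Leaving out the unsatisfied equations, we get $\mathsf{OPT}\ge17/8-2\eta$.

*Soundness.* Let $t_0$ and $t_2$ be the fractions of variables with zero and two open literals. Then $t_2\le t_0$. Assign these variables at random, and assign the others according to their open literal. Let $P$ be the probability that a given equation is satisfied, and consider the fraction of its clauses that are hit.

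- If each of its variables has one open literal, the fraction is $3/4+P/4$.
- If some variable has none and no variable has two, it is at most $3/4$.
- If some variable has two, then $P=1/2$, and the fraction is at most $3/4+P/4+1/8$. Such equations have total weight at most $3t_2$.

By (1), the value is at most
$$\tfrac34+\Big[\tfrac34+\tfrac14\big(\tfrac12+\eta\big)+\tfrac38t_2\Big]+\tfrac38(1-t_0)\le2+\tfrac\eta4 .$$
The ratio of the two bounds tends to $16/17$ as $\eta\to0$. □

## Appendix B: Omitted Proofs for Lemmas

*Proof of Lemma 2.* Let $h=\lceil\eta^{-2}\rceil$. Draw a triple as follows. Choose $j\in\{0,\dots,h-1\}$ uniformly, and a uniform dyadic segment of $[n]$ of length $n/2^j$. Choose $u$ in its left half, $v$ in its right half, and $\sigma\in\mathbb Z_m$, uniformly and independently.

Fix the sets $S_v$ and the offsets $s_v$, and let $\rho_v=\min(3,|S_v|/\Lambda)$. Since $\sigma$ is uniform, the two starting points of the test are independent and uniform. Given $u$ and $v$, the test thus fails with probability at least $(1-(1-\theta)\rho_u)_+(1-\theta\rho_v)_+$. (The cap at $3$ does not affect this expression.)

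Suppose that $\rho$ has means $\bar\rho+\Delta$ and $\bar\rho-\Delta$ on the two halves of the segment. By Jensen's inequality in each factor, the failure probability given the segment is at least $\psi(\bar\rho)-|\Delta|$. The means along a random descending sequence of dyadic segments form a martingale in $[0,3]$. Its squared increments have total expectation at most $9$, so $\mathbf E|\Delta|\le3/\sqrt h\le3\eta$. As $\psi$ is convex and nonincreasing, (a) holds for the random triple with loss $3\eta$.

Now sample $Dn$ independent triples. There are $2^{O(n)}$ choices of the sets and offsets. For a large constant $D$, Hoeffding's inequality and a union bound give (a) with loss $4\eta$, with probability $1-o(1)$.

View the triples as edges of a multigraph on $[n]$. A sample equals a given pair with probability at most $2^{h+1}/n^2$, so the expected number of cycles of length $j\ge2$ is at most $(2^{h+1}D)^j$. Let $\lambda=\lfloor c\log n\rfloor$ for a small constant $c>0$. With probability $1-o(1)$, deleting $o(n)$ edges destroys all cycles of length at most $2\lambda$. The remaining list $E$ satisfies (a).

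For (b), call a path *short* if its length is at most $\lambda$. Two vertices $u,v$ are joined by at most one short path. If there is one, let $\sigma(u,v)$ be the signed sum of the shifts along it. Fix a small $\mu>0$, let $\omega=e^{2\pi i/m}$, and set $A_{vu}=(1-\mu)^{\mathrm{dist}(u,v)}\omega^{\sigma(u,v)}$. If there is no short path, set $A_{vu}=0$.

Let $|T|=t\le n^{\delta_0}$. The union of the short paths between vertices of $T$ has at most $t^2(\lambda+1)$ vertices. Delete each of its edges independently with probability $\mu$. For $u,v\in T$, let $A'_{vu}$ be $\omega^{\sigma(u,v)}$ if the short path exists and survives, and $0$ otherwise. Then $\mathbf EA'=A_T$ and $\|A'\|\le t$.

Except with probability $t^4(\lambda+1)^2(1-\mu)^\lambda$, no path of length $\lambda$ survives. In that case the surviving graph is a forest in which all paths are short. Then $A'$ is a sum of rank-one positive semidefinite matrices, one for each tree. For small $\delta_0$ and large $n$, it follows that
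$$A_T\succeq-t^5(\lambda+1)^2(1-\mu)^\lambda\,\mathrm{Id}\succeq-\mu\,\mathrm{Id}.$$

Let $(\zeta_v)_{v\in T}$ be a circularly symmetric complex Gaussian vector with covariance $A_T+\mu\,\mathrm{Id}$. Put $z_v=\lfloor m\arg(\zeta_v)/2\pi\rfloor \bmod m$. The covariances do not depend on $T$, so these distributions are consistent. For $(u,v,\sigma)\in E$, the variables $\omega^\sigma\zeta_u$ and $\zeta_v$ have correlation $(1-\mu)/(1+\mu)$. If $\mu$ is small in terms of $m$ and $\eta$, they fall in the same sector with probability at least $1-\eta$. □

*Proof of Lemma 3.* We write $\mu(\cdot)$ for density. The characters of a power of $\mathbb Z_m$ are indexed by vectors $\xi$, and $|\xi|$ is the number of nonzero coordinates. Let $\chi_\xi(z)=\omega^{\sum_\ell\xi_\ell z_{v(\ell)}}$, and note that $|\tilde{\mathbf E}\chi_\xi|\le1$.

We use hypercontractivity in the following form (O'Donnell 2014, Chapter 10): a real function $f$ of degree at most $j$ on a power of $\mathbb Z_m$ has $\|f\|_d\le(dm)^{j/2}\|f\|_2$ for $d>2$. Apply this to the degree-$j$ part of the indicator of a set $\mathcal A$, and use Hölder's inequality. This gives
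$$\sum_{|\xi|=j}|\hat{\mathcal A}(\xi)|^2\le(dm)^j\mu(\mathcal A)^{2-2/d}.\tag{10}$$

*Step 1: small sets.* Let $\mathcal R_g=\{s:(g,s)\in\mathcal R\}$. Averaging over $s$ in the Fourier expansion gives
$$|\Phi(\mathbf 1_{\mathcal R\times\mathcal C})|\le\mathbf E_g\sum_\xi|\hat{\mathcal R}_g(\xi)|\,|\hat{\mathcal C}(\xi)|\le\sqrt{\mu(\mathcal R)}.\tag{11}$$

*Step 2: decomposition.* A row is a string of symbols $(g_\ell,s_\ell)$ from an alphabet of size $Km$. Repeat the following while the remaining part of $\mathcal R$ has density at least $2^{-d}$. Choose an inclusion-maximal set $F$ of blocks on which some pattern is shared by at least a $(2/(Km))^{|F|}$ fraction of the remaining rows. (The empty set qualifies.) Remove the remaining rows with that pattern, and call them a *part* $\mathcal R'$.

Let $\rho$ be the density of $\mathcal R'$ among all rows with that pattern. Then $\rho\ge2^{|F|-d}$, so $|F|\le d$ and $\rho\ge2^{-d}$. By maximality, an event that depends on $j$ blocks outside $F$ is at most $2^j$ times as likely in $\mathcal R'$ as it is for a uniform row.

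The leftover rows contribute at least $-2^{-d/2}$ by (11). It therefore suffices to show that each part satisfies
$$\Phi(\mathbf 1_{\mathcal R'\times\mathcal C})\ge-2^{1-d}\mu(\mathcal R').\tag{12}$$

*Step 3: expansion of a part.* Call the groups of the blocks in $F$ *special*, and fix $o_j$ for the special groups. For $\tau\in\mathbb Z_m^F$, let $J_\tau(z)$ indicate that the resulting column equals $\tau$ on $F$. This function is zero or a conjunction on at most $d$ variables, and $\sum_\tau J_\tau=1$. Let $\mathcal C_\tau$ be the corresponding slice of $\mathcal C$.

From now on, $g$, $s$, $\xi$, and densities refer to the blocks outside $F$. Say that $\xi$ *survives* $g$ if its coordinates sum to zero in every nonspecial group. Averaging over the other offsets $o_j$ removes all frequencies that do not survive. So the left-hand side of (12) is $\mu(\mathcal R')/\rho$ times the average, over the special offsets, of
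$$\sum_\tau\sum_\xi\hat{\mathcal C}_\tau(\xi)\,b_\xi\,\tilde{\mathbf E}[J_\tau\chi_\xi],\qquad b_\xi=\mathbf E_g\Big[\overline{\hat{\mathcal R}'_g(\xi)}\,u_\xi(g)\Big].\tag{13}$$
Here $\mu(\mathcal R')$ is the density among all rows, $|u_\xi(g)|$ is the indicator that $\xi$ survives $g$, and $b_0=\rho$. We show that (13) is at least $-2^{1-d}\rho$.

*Step 4: survival is rare.* Let $\upsilon=(12d/K)^{1/4}$. Since $K=n^6$, we have $\upsilon dm\to0$. We claim that
$$\Pr_g[\xi\text{ survives}]\le\upsilon^{2j}\qquad\text{for }j=\min(|\xi|,d).\tag{14}$$
Choose $j$ blocks in the support of $\xi$, and reveal the groups of all other blocks. If more than $j$ nonspecial groups have a nonzero partial sum, survival is impossible. Otherwise, mark these groups and the special ones. For $\xi$ to survive, each chosen block must land in a marked group or share its group with another chosen block. When the chosen blocks are revealed in turn, at least $j/2$ of them must therefore land in a group that is marked or used by an earlier chosen block. There are at most $3d$ such groups, so the probability is at most $2^j(3d/K)^{j/2}=\upsilon^{2j}$.

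*Step 5: low frequencies.* Let $1\le|\xi|=j\le d$. Survival depends on $j$ blocks, so the Cauchy–Schwarz inequality, Step 2, and (14) give
$$|b_\xi|^2\le\mathbf E_g\big[|u_\xi(g)|\,\mu(\mathcal R'_g)\big]\;\mathbf E_g\frac{|\hat{\mathcal R}'_g(\xi)|^2}{\mu(\mathcal R'_g)}\le\rho\,(2\upsilon^2)^j\;\mathbf E_g\frac{|\hat{\mathcal R}'_g(\xi)|^2}{\mu(\mathcal R'_g)},$$
where $0/0=0$. By (10) and Jensen's inequality, $\sum_{|\xi|=j}|b_\xi|^2\le(2\upsilon^2dm)^j\rho^{2-2/d}$.

Let $a=\mu(\mathcal C_\tau)$. Applying (10) to $\mathcal C_\tau$ as well, we get for large $n$
$$\sum_{1\le|\xi|\le d}|\hat{\mathcal C}_\tau(\xi)b_\xi|\le\sum_{j\ge1}(\sqrt2\,\upsilon dm)^j(a\rho)^{1-1/d}\le\tfrac18(a\rho)^{1-1/d}\le\tfrac12\rho\,(a+2^{-d}).$$
The last step uses $\rho^{-1/d}\le2$ and $a^{1-1/d}\le2(a+2^{-d})$.

For these $\xi$, the function $J_\tau\chi_\xi$ involves at most $2d$ variables, so $|\tilde{\mathbf E}[J_\tau\chi_\xi]|\le\tilde{\mathbf E}J_\tau$. The term $\xi=0$ equals $a\rho\,\tilde{\mathbf E}J_\tau$. Hence the terms of (13) with $|\xi|\le d$ sum to at least $-2^{-d}\rho\sum_\tau\tilde{\mathbf E}J_\tau=-2^{-d}\rho$.

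*Step 6: high frequencies.* The Cauchy–Schwarz inequality, (14), and Parseval's identity give $\sum_{|\xi|>d}|b_\xi|^2\le\upsilon^{2d}$. The Fourier coefficients of a conjunction have absolute sum $1$, so $|\tilde{\mathbf E}[J_\tau\chi_\xi]|\le1$. There are at most $m^d$ values of $\tau$. The terms with $|\xi|>d$ therefore have absolute sum at most $(m\upsilon)^d\le4^{-d}\le2^{-d}\rho$.

Steps 5 and 6 prove (12). □

*Proof of Lemma 4.* Write $K_l=I_{j(l)}$. Put $\hat y_l=\min\{1,y(K_l)\}$ and $q_l=\tilde{\mathbf E}X_{U_l}$. We use only the constraints
$$a\ge0,\qquad\sum_ja_j\le1,\qquad a_{j(l)}\le\hat y_l\le1,\qquad\sum_{j:\,I_j\subseteq U_l}a_j\le q_l\le1 .$$
There are finitely many ways to split at most five intervals into consecutive runs. For each of them, these constraints define a compact set of parameters $(a,\hat y,q)$.

Let $z=\frac16\hat y+\frac56q$, and let $\bar a$ be the value of $z$ when $\hat y$ and $q$ equal their lower bounds. Then $z\ge\bar a$ and $\sum_l\bar a_l\le\sum_ja_j$. The coefficient of $a_j$ in $G(\bar a)$ is at least its coefficient $1-\gamma j$ in $G(a)$:

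- If $j=j(l)$, it is $1-\gamma l$, and equality holds only if $j=l$.
- If $I_j\subseteq U_l$ and $j\ne j(l)$, then $j\ge l+1$, and it is $\frac56(1-\gamma l)>1-\gamma(l+1)$, because $\gamma>1/6$.

Together with Lemma 1, this gives
$$H(z)\ge H(\bar a)\ge G(\bar a)\ge G(a),$$
which is the first assertion.

Suppose that equality holds throughout and $a\ne0$. The middle equality gives $\bar a=a^*$. The last equality then gives $j(2)=2$ and $a=a^*$. The first gives $z=a^*$, and hence $\hat y=a^*$. All parameters close to this point are critical, so the closure of the noncritical parameters contains no point of equality with $a\neq0$.

On the part of this closure where $\sum_ja_j\ge\gamma$, the ratio $H(z)/G(a)$ is continuous and greater than $1$. By compactness, it is bounded away from $1$. Where $\sum_ja_j\le\gamma$, we have $H(\bar a)\ge(1-\gamma/2)\sum_l\bar a_l$ and $G(\bar a)\le(1-\gamma)\sum_l\bar a_l$, so $H(z)\ge\frac{1-\gamma/2}{1-\gamma}G(a)$. These two bounds give the required $s$. □
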